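# Local exact controllability of a convex crowd from a small region at its edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlocal continuity equation in dimension $d\ge2$, controlled by Lipschitz vector fields supported in a fixed open set $\omega$. The interaction kernel is smooth except at the sensing radius $R$, where its potential is cut off with finite smoothness. The reference crowd has a smooth density, positive inside a convex support of inradius larger than $2R$. We prove that if $\omega$ meets the boundary of the crowd, however small $\omega$ is, the system is locally exactly controllable in arbitrarily short time. Every agent can be taken to a prescribed position, provided that the initial and final displacements from the reference motion are small in $C^N$ for a suitable $N$. The agents need not enter $\omega$. As a consequence, perturbations along Wasserstein geodesics with parameter $\varepsilon$ can be reduced to order $\varepsilon^{1+\kappa}$. For smooth kernels this fails in short time as soon as part of the crowd lies at a positive distance from $\omega$.

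## I. Introduction

Large groups of pedestrians or animals are often described by a density whose velocity depends on the density itself [1]. A basic question for control theory is how much of such a crowd must be acted upon in order to steer all of it. We address it for the system
$$\partial_t\mu_t+\nabla\cdot\big((V_t(x,\mu_t)+u_t(x))\mu_t\big)=0.\tag{1}$$
The state is a compactly supported probability measure on $\mathbb R^d$, and errors are measured in the Wasserstein distance $\mathcal W_2$. A control $u$ is *admissible* if it is measurable, bounded and Lipschitz in $x$ uniformly in $t$, and supported in a given open set $\omega$. For bounded Lipschitz $V$, equation (1) is then well posed [2]. We fix an initial measure $\varrho_0$ and call the uncontrolled solution $\bar\mu_t$ the *reference trajectory*.

Pogodaev and Rossi [3], [4] asked whether admissible controls can bring a perturbed crowd back to the reference trajectory. In [4] the perturbations run along geodesics. Fix a compact convex set $\Omega\supset\operatorname{spt}\varrho_0$. Let $S^\Pi_\varepsilon(\varrho_0)$ consist of the points $\varrho_s$, $s\le\varepsilon$, of all constant speed geodesics $(\varrho_s)_{s\in[0,1]}$ from $\varrho_0$ to an absolutely continuous measure on $\Omega$.

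**Definition 1.1.** Geodesic perturbations are *$\kappa$-stabilized at time $T$* if there is $C$ such that, for all small $\varepsilon$, admissible controls steer every measure in $S^\Pi_\varepsilon(\varrho_0)$ to within $C\varepsilon^{1+\kappa}$ of $\bar\mu_T$.

Here the size of a perturbation is its geodesic parameter, as in the proof of the main theorem of [4]. The definition stated in [4] uses its distance to $\varrho_0$ instead.

The statements of [3], [4] concern general Lipschitz fields $V$ and assume a *crossing condition*: every agent of the reference crowd visits $\omega$. Conditions of this kind also underlie the controllability results for fields independent of $\mu$ [5], [6] and the feedback stabilization in [7]. Without interaction they cannot be avoided, since nothing affects an agent that stays away from $\omega$.

With interaction, one may try to move such agents through their neighbors. Mertz, Nersesyan and Rissel [8] control finitely many particles exactly through a single one, using a kernel that blows up at the origin. For a continuum, the results known to us are of a different kind. They include optimal control and density regulation by leaders [9], [10], control of finitely many observables [11], and approximate control of fluid patches [12].

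In this paper we show that, for a natural class of finite-range interactions, the crossing condition can be dropped and the final error can be made zero for each individual agent. No result of [3], [4] is used.

### A. Assumptions and main result

Throughout, $d\ge2$.

**Assumption $(H_1)$.** The field is $V_t(x,\mu)=b_t(x)+(K*\mu)(x)$, with
$$K=K_0+\nabla W,\qquad W(x)=w(x)\,(R^2-|x|^2)_+^m .$$
Here $R>0$ and $m\ge2$. The fields $b$ and $K_0$ are smooth and bounded with all their derivatives. The function $w$ is smooth and has no zeros on the sphere $|x|=R$.

An example is the bounded confidence model $K(x)=-x(R^2-|x|^2)_+$. The interaction may be attractive or repulsive, and need not be isotropic or reciprocal.

**Assumption $(H_2)$.** The measure $\varrho_0$ has a density in $C_c^\infty(\mathbb R^d)$. Its support $\Sigma$ is convex, the density is positive in $\operatorname{int}\Sigma$, and $\operatorname{int}\Sigma$ contains a closed ball of radius $2R$.

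**Assumption $(H_3)$.** Some point of $\omega\cap\operatorname{int}\Sigma$ is at distance exactly $R$ from a point of $\omega\cup(\mathbb R^d\setminus\Sigma)$.

Every open set that meets $\partial\Sigma$ satisfies $(H_3)$. So does every open set containing two points of $\operatorname{int}\Sigma$ at distance $R$.

We label the agents by $x\in\Sigma$. Their positions $Y_t(x)$ obey
$$\partial_tY_t=V_t(Y_t,\,Y_{t\sharp}\varrho_0)+u_t(Y_t),\tag{2}$$
and $\mu_t=Y_{t\sharp}\varrho_0$ solves (1). Let $\Phi_t$ be the solution with $u=0$ and $\Phi_0=\mathrm{id}$.

**Theorem 1.2.** *Assume $(H_1)$–$(H_3)$. There exist $T_0>0$ and $N\in\mathbb N$ such that for every $T\in(0,T_0]$ there is $\delta>0$ with the following property. Whenever $h_0,h_1\colon\mathbb R^d\to\mathbb R^d$ have $C^N$ norms at most $\delta$, there is an admissible control with $\|u_t\|_{C^1}\le1$ for which the solution of (2) with $Y_0=\mathrm{id}+h_0$ satisfies*
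$$Y_T(x)=\Phi_T(x)+h_1(x)\qquad\text{for all }x\in\Sigma .$$
*In particular, $(\mathrm{id}+h_0)_\sharp\varrho_0$ can be steered exactly to $\bar\mu_T$.*

**Theorem 1.3.** *Assume $(H_1)$–$(H_3)$, and let $\kappa=1/(2N)$. Then geodesic perturbations are $\kappa$-stabilized at every time $T>0$, by controls with $\|u_t\|_{C^1}\le1$.*

An agent that starts farther than $T\sup|V|$ from $\omega$ never enters it. The control may therefore touch an arbitrarily small fraction of the crowd.

Example 3.7 shows that the finite smoothness of $K$ is essential, and that $\kappa$ must decrease as the crowd gets larger. We do not optimize $N$. We also leave open the case excluded by $(H_3)$, a small set $\omega$ deep inside the crowd.

The proof uses the following mechanism. A short density wave near a point $y$, with direction $\theta$, is felt only near the two points $y\pm R\theta$. The agents there oscillate and pass the wave on, so that it reaches $y+2R\theta$, $y+3R\theta$, and so on. At each of these points the oscillation causes a mean drift. By superposing waves of different frequencies we prescribe all these drifts independently. Assumption $(H_3)$ lets us dispose of the wave sent to $y-R\theta$. Points reached in this way serve as new sources, until the whole crowd is covered.

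Several ideas are borrowed. The drift is the Stokes drift, which we describe as in Lagrangian-mean theory [13]. Producing missing directions by fast oscillations is classical in control [14], [15]. Cancelling an error by the quadratic self-interaction of waves goes back to Nash [16], see also [17]. Repeating such a correction at a fixed frequency scale is an idea of Källén [18]. We start from a fictitious control that acts everywhere, in the spirit of [19], and conclude on shrinking time intervals, as in [20].

### Notation

| Symbol | Meaning |
|---|---|
| $\sharp$ | pushforward; measures are identified with their densities |
| $\overline B_r$ | the closed ball of radius $r$ centered at the origin |
| $D$, $\operatorname{adj}$ | the derivative in $x$, and the adjugate of a matrix |
| $\theta,\theta_i$ | unit vectors |
| $\langle a\rangle$ | the mean of a profile (Section II-B) |

After a dilation and a translation, we assume that $R=1$ and $\overline B_2\subset\operatorname{int}\Sigma$.

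## II. Flows, wave packets and chains

### A. Basic properties of the flow

We solve (2) for all labels $x\in\mathbb R^d$, forward or backward on a bounded time interval. The labels in $\Sigma$ evolve independently of the others.

Suppose that $\|u_t\|_{C^1}\le1$, that $Y$ solves (2), and that $Y'$ solves (2) on $\Sigma$ with $u+e$ in place of $u$. Grönwall's lemma gives
$$\sup_\Sigma|Y_t-Y_t'|\le C\Big(\sup_\Sigma|Y_{t'}-Y'_{t'}|+\|e\|_\infty\Big).\tag{3}$$
The same holds with $\mathbb R^d$ in place of $\Sigma$. Likewise, for such a control the solutions of (1) depend on the initial measure in a Lipschitz way with respect to $\mathcal W_2$ [2].

**Lemma 2.1.** *Let $L\ge1$ and $\|D^ju_t\|_\infty\le L^{j-1}$ for $1\le j\le n$. Suppose that at some time $Y_t$ is a diffeomorphism with*
$$\|DY_t^{-1}\|_\infty\le C_0,\qquad \|D^jY_t\|_\infty\le C_0L^{j-1}\quad(1\le j\le n).$$
*Then these bounds hold at all times, with a constant independent of $L$.*

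*Proof.* The velocity is Lipschitz, which gives the bounds on first derivatives. Suppose that the bounds hold up to some $j<n$. Then $\mu_t=(\varrho_0\circ Y_t^{-1})|\det DY_t^{-1}|$ satisfies $\|D^{j-1}\mu_t\|_\infty\le CL^{j-1}$. The third derivatives of $W$ are finite measures, because $m\ge2$. Hence $\|D^{j+1}(K*\mu_t)\|_\infty\le CL^{j-1}$. Differentiating (2) $j+1$ times and applying Grönwall's lemma gives the next bound. $\square$

In particular, $\Phi$ and $\bar\mu$ are smooth.

### B. Profiles and wave packets

The objects below depend on a large parameter $\Lambda$, called the *scale*. Constants never depend on it. A function $a(t,x)$ has *order $p$* if
$$|\partial^\alpha a|\le C_\alpha\Lambda^{|\alpha|-p}$$
for all space-time multi-indices $\alpha$. Thus a higher order means a smaller function. Put
$$\lambda=\Lambda^6,\qquad\tau=\Lambda^8,\qquad\gamma=m+\tfrac{d+1}2,\qquad g=6(\gamma-2)+8,$$
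so that $\lambda^{2-\gamma}=\tau\Lambda^{-g}$.

We use finitely many *phases*
$$\varphi_i=\lambda k_i\,\theta_i\cdot x+\tau s_it .$$
The numbers $k_i>0$ and $s_i$ do not depend on $\Lambda$, and $\theta_i$ has a limit $\theta_i^\infty$ as $\Lambda\to\infty$. We require *nonresonance*: the numbers $s_i$ are linearly independent over $\mathbb Q$, and so are the vectors $k_i\theta_i^\infty$. Every nonzero integer combination $\nu\cdot\varphi$ then equals $\lambda\xi\cdot x+\tau st$, where $s\ne0$ and $\xi$ has a nonzero limit.

A *profile of order $p$* is a finite sum of *modes*, $a=\sum_\nu a_\nu(t,x)e^{i\nu\cdot\varphi}$, with coefficients of order $p$. Its *mean* is $\langle a\rangle=a_0$. We record three rules.

- A space derivative lowers the order of a profile by at most $6$.
- We have $\partial_t=\mathcal D+\partial_t'$, where $\mathcal D$ acts on the exponentials and $\partial_t'$ on the coefficients. Let $\mathcal D^{-1}$ invert $\mathcal D$ on nonzero modes and vanish on means. It raises the order by $8$.
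- A profile of order $p$, regarded as a function, has order $p/8$ at the scale $\Lambda^8$.

We also use series of profiles whose orders tend to infinity. An identity holds *up to negligible terms* if, for every $P$, sufficiently long partial sums satisfy it with an error of order $P$. Only finite partial sums enter the final construction. Their lengths and the constants depend on the accuracy $P$, but the stated orders do not.

**Lemma 2.2.** *Let $a$ be a vector field of order $p$ supported in a fixed ball. Let $\xi$ have a nonzero limit, and put $\theta=\xi/|\xi|$. Up to negligible terms,*
$$K*\operatorname{div}\big(ae^{i\lambda\xi\cdot x}\big)=\tau\Lambda^{-g}e^{i\lambda\xi\cdot x}\sum_\pm\big(c_\pm(\theta\cdot a)\theta+r_\pm\big)(t,x\mp\theta).$$
*The series $r_\pm$ have order $p+2$ and are supported in $\operatorname{spt}a$. The numbers $c_\pm$ satisfy $|c_\pm|=c_0|w(\pm\theta)||\xi|^{2-\gamma}$, where $c_0=c_0(d,m)>0$.*

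*Proof.* The contribution of $K_0$ is negligible, by repeated integration by parts. The Fourier transform of $W_m=(1-|x|^2)^m_+$ is a multiple of $|\eta|^{-m-d/2}J_{m+d/2}(|\eta|)$ [21, Ch. IV]. By the classical asymptotics of Bessel functions, for $|\eta|\ge1$ it equals $\sum_\pm e^{\mp i|\eta|}p_\pm(\eta)$, where
$$|\partial^\alpha p_\pm|\le C_\alpha|\eta|^{-\gamma-|\alpha|},\qquad |p_\pm|=c_0|\eta|^{-\gamma}\big(1+O(|\eta|^{-1})\big).$$
We may take $w$ compactly supported. With $\tilde a(z)=w(z)a(t,x-z)$,
$$e^{-i\lambda\xi\cdot x}\,W*\big(ae^{i\lambda\xi\cdot x}\big)=(2\pi)^{-d}\int\widehat{W_m}(\lambda\xi-\eta)\,\widehat{\tilde a}(\eta)\,d\eta .$$
For $|\eta|\le\lambda^{1/2}$, expanding $|\lambda\xi-\eta|$ at $\eta=0$ gives
$$\widehat{W_m}(\lambda\xi-\eta)=\sum_\pm e^{\mp i\lambda|\xi|\pm i\theta\cdot\eta}q_\pm(\eta),$$
with $q_\pm(0)=p_\pm(\lambda\xi)$ and $|\partial^\alpha q_\pm|\le C_\alpha\lambda^{-\gamma-|\alpha|/2}$.

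Replace $q_\pm$ by their Taylor polynomials of degree $n-1$. The resulting error in $\widehat{W_m}(\lambda\xi-\eta)$ is at most $C(|\eta|/\lambda^{1/2})^n$, for all $\eta\in\mathbb R^d$. Since $\int|\eta|^n|\widehat{\tilde a}|\le C\Lambda^{n+d-p}$, the error in the integral is $O(\Lambda^{d-p-2n})$. Derivatives in $(t,x)$ fall on $a$ and are estimated in the same way.

The monomial $\eta^\alpha$ contributes a multiple of $\partial^\alpha\tilde a(\pm\theta)$, and this contribution has order $p+6\gamma+2|\alpha|$. The leading one is $e^{\mp i\lambda|\xi|}p_\pm(\lambda\xi)w(\pm\theta)a(t,x\mp\theta)$. It remains to multiply by $e^{i\lambda\xi\cdot x}$ and apply $\nabla\operatorname{div}$. $\square$

### C. Propagation along chains

**Definition 2.3.** A *chain* is a progression $y,y+\theta,\dots,y+J\theta$ in $\operatorname{int}\Sigma$, with $J\ge1$ and $y+(J+1)\theta\notin\Sigma$. Put $\mathcal O_0=\omega\cup(\mathbb R^d\setminus\Sigma)$. Let $\mathcal O_{n+1}$ be the union of $\mathcal O_n$ and all chains for which $y$ and $y-\theta$ lie in $\mathcal O_n$. Finally, put $\mathcal O=\bigcup_n\mathcal O_n$.

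These sets are open, since the conditions on a chain are stable under small translations.

**Lemma 2.4.** *The set $\mathcal O$ contains all but countably many points of $\operatorname{int}\Sigma$.*

*Proof.* Let $E$ be the set of centers of spheres that have a nonempty relatively open piece contained in $\partial\Sigma$. Such pieces are open in $\partial\Sigma$, and pieces of different spheres are disjoint. Hence $E$ is countable. If $z\notin E$, the points $z+j\theta$, $j\in\mathbb Z\setminus\{0\}$, avoid $\partial\Sigma$ for an open dense set of directions $\theta$.

Consider the layer $\Sigma'=\{z\in\operatorname{int}\Sigma:\operatorname{dist}(z,\partial\Sigma)<1\}$. It is the open region between two nested convex bodies. Since $d\ge2$, it is connected, and so is $\Sigma'\setminus E$.

*Step 1. For each $z\in\Sigma'$ there is $\theta$ with $z-\theta\notin\Sigma$ and $z+\theta\in\operatorname{int}\Sigma$.* We have $|z|>1$. Put $e=-z/|z|$, and for $y$ in the open unit ball of $e^\perp$ put
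$$z_\pm(y)=z+y\pm(1-|y|^2)^{1/2}e .$$
The set $A_-=\{y:z_-(y)\notin\Sigma\}$ is open, and $A_+=\{y:z_+(y)\notin\operatorname{int}\Sigma\}$ is relatively closed. The point $z_+(y)$ lies strictly between $z_-(y)$ and $y\in\operatorname{int}\Sigma$. By convexity, $A_+\subset A_-$.

Suppose that the claim fails. Then $A_-\subset-A_+$, because $z_-(y)$ and $z_+(-y)$ are symmetric about $z$. Hence $A_-\subset-A_+\subset-A_-\subset A_+$, and $A_-=A_+$ is both open and closed. It is nonempty, since an open part of the unit sphere about $z$ lies outside $\Sigma$. It omits $0$, since $z+e\in\operatorname{int}\Sigma$. This contradicts the connectedness of the ball.

*Step 2. The indicator of $\mathcal O$ is constant near each $z\in\Sigma'\setminus E$.* Choose $\theta$ as in Step 1, with the progression $z+j\theta$ avoiding $\partial\Sigma$. We obtain a chain $z,\dots,z+J\theta$ that is also a chain when read backward. This persists for $(z',\theta')$ near $(z,\theta)$. Thus $z'\in\mathcal O$ if and only if $z'+J\theta'\in\mathcal O$.

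Applying this four times shows that $z\in\mathcal O$ if and only if
$$z+J(\theta_1-\theta_2+\theta_3-\theta_4)\in\mathcal O,$$
for any $\theta_i$ near $\theta$. Fix nonparallel $\theta_2,\theta_4$. The map $(\theta_1,\theta_3)\mapsto\theta_1+\theta_3$ is a submersion at $(\theta_2,\theta_4)$, so these points cover a neighborhood of $z$.

*Step 3. We have $\Sigma'\setminus E\subset\mathcal O$.* By $(H_3)$ there are $y\in\omega\cap\operatorname{int}\Sigma$ and $\theta$ with $y-\theta\in\mathcal O_0$. After a small perturbation, the progression $y+j\theta$ avoids $\partial\Sigma$. Its last point in $\Sigma$ belongs to $\mathcal O\cap\Sigma'$. So the open set $\mathcal O$ meets $\Sigma'\setminus E$, and Step 2 applies.

*Step 4.* Given $x\in\operatorname{int}\Sigma\setminus E$, choose $\theta$ so that the points $x+j\theta$, $j\in\mathbb Z$, avoid $\partial\Sigma\cup E$. The first of them in $\Sigma$ belongs to $\Sigma'\setminus E\subset\mathcal O$, and its predecessor lies in $\mathcal O_0$. Hence $x\in\mathcal O$. $\square$

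## III. Main result

We first steer the crowd with a control that acts everywhere. We then move this control into $\omega$ along chains, without changing the initial and final positions of the agents.

**Definition 3.1.** A *motion* is a smooth family of diffeomorphisms $X_t$ of $\mathbb R^d$, defined on an interval $I\subset[0,T_0]$. Its density, velocity and control are
$$\mu=X_\sharp\varrho_0,\qquad v=\partial_tX\circ X^{-1},\qquad u=v-b-K*\mu .$$
It is *regular* at the scale $\Lambda$ if $\mu$ and $v$ have order $0$, and $X-\Phi$ and $\mu-\bar\mu$ tend to zero uniformly as $\Lambda\to\infty$.

Finitely many compact subsets of $\operatorname{int}\Sigma$ will occur, determined by $\Sigma$ and $\omega$. We take $T_0$ so small that $\bar\mu$ has a positive lower bound on them.

All controls and corrections below vanish at times within $c\Lambda^{-1/2}$ of the ends of $I$, for some $c>0$. Our constructions enlarge time supports only by $O(1/\Lambda)$. They therefore preserve this property and leave the motion unchanged at the ends of $I$.

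### A. The drift produced by waves

Fix a regular motion and disjoint compact sets $U_0,\dots,U_J$ with $\operatorname{dist}(U_i,U_j)>1$ for $|i-j|\ge2$. We consider two cases.

- In the *interior case*, all $U_j$ lie in $\operatorname{int}\Sigma$.
- In the *boundary case*, $J=1$ and only $U_0$ is required to lie in $\operatorname{int}\Sigma$.

Fix also a smooth cutoff $\chi$ and a field $f$ of order $0$, both supported in $U_1\cup\dots\cup U_J$. The field $f$ is the part of the control that we wish to remove.

Let $\zeta(t,x)$ be supported in $\bigcup_jU_j$ and small in $C^1$. Put $\Theta=\mathrm{id}+\zeta$ and $X'=\Theta^{-1}\circ X$. The new density is $\mu'=(\mu\circ\Theta)\det D\Theta$. Differentiating this expression along $\mathrm{id}+r\zeta$ and using Piola's identity gives
$$\mu'=\mu+\operatorname{div}Z,\qquad Z=\int_0^1\mu(t,x+r\zeta)\operatorname{adj}(\mathrm{Id}+rD\zeta)\,\zeta\,dr .$$
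The new velocity satisfies $\partial_t\zeta+D\Theta\,v'=v\circ\Theta$. Define
$$F=K*\operatorname{div}Z,\qquad G=\partial_t\zeta+\chi F+D\zeta\,(v-f+\chi F)-(v\circ\Theta-v).\tag{4}$$
Then $G-f=D\Theta\,(v-f+\chi F-v')$. The control of $X'$ is $u'=u+v'-v-F$, so
$$u'=u-f-(1-\chi)F-(D\Theta)^{-1}(G-f).\tag{5}$$
Our aim is to achieve $G=f$ on $U_1,\dots,U_J$. The first lemma removes the oscillating part of $G$.

**Lemma 3.2.** *Let $\sigma$ be a real vector-valued profile of order $p\ge8$, with zero mean and support in $U_0$. There is a real series $\zeta=\sum_{n\ge1}\zeta^n(\sigma,\dots,\sigma)$, supported in $\bigcup_jU_j$, such that up to negligible terms:*

1. *$\zeta-\langle\zeta\rangle=\sigma$ on $U_0$;*
2. *$G=\langle G\rangle$ on $U_1,\dots,U_J$;*
3. *$\langle Z\rangle=0$, except on $U_1$ in the boundary case, where $\langle\zeta\rangle=0$ instead.*

*On $U_1,\dots,U_J$, the mean $\langle G\rangle$ is a series $\mathcal M(\sigma)=\sum_{n\ge2}\mathcal M^n(\sigma,\dots,\sigma)$.*

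*The maps $\zeta^n$ and $\mathcal M^n$ are $n$-linear and local in time, and they send modes $\nu_1,\dots,\nu_n$ to the mode $\nu_1+\dots+\nu_n$. If their arguments have orders $p_i$ and $q=\sum p_i-6(n-1)$, then on $U_j$*
$$\zeta^n\text{ has order }q+jg,\qquad\mathcal M^n\text{ has order }q+2jg-8.\tag{6}$$

*Proof.* Say that a profile has *weight $q$* if it has order $q+jg$ on each $U_j$. Expand $Z$ and $v\circ\Theta$ in powers of $\zeta$ by Taylor's formula, and write $Z=\mu\zeta+Z'$. On nonzero modes, replace the convolution by its expansion from Lemma 2.2. Conditions 1–3 become
$$\zeta=\sigma-\frac{\langle Z'\rangle}{\mu}\ \text{ on }U_0,\qquad \zeta=-\mathcal D^{-1}(G-\mathcal D\zeta)-\frac{\langle Z'\rangle}{\mu}\ \text{ on }U_j,\ j\ge1 .$$
In the boundary case the last term is omitted on $U_1$.

This system has the form $\zeta=\sigma+\mathcal L\zeta+\mathcal N(\zeta)$, where $\mathcal N$ is at least quadratic. The linear part vanishes on $U_0$, and elsewhere it is
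$$\mathcal L\zeta=-\mathcal D^{-1}\big[\chi K*\operatorname{div}(\mu\zeta)+\partial_t'\zeta+D\zeta\,(v-f)-Dv\,\zeta\big].$$
Let $\zeta$ have weight $q$. By Lemma 2.2, the contribution of $U_i$ to $\mathcal L\zeta$ on $U_j$ through the convolution has order $q+(i+1)g$. It vanishes for $i\le j-2$. The other three terms contribute with weight $q+2$.

Thus $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_0$ collects the contributions of $U_{j-1}$ to $U_j$. The operator $\mathcal L_0$ preserves weights and satisfies $\mathcal L_0^{J+1}=0$, while $\mathcal L_1$ raises weights by $2$. So the series $\sum_n\mathcal L^n$ inverts $1-\mathcal L$ and preserves weights. The system can now be solved degree by degree in $\sigma$. Every operation involved is local in time and respects the addition of modes.

We prove by induction on $n$ that $\zeta^n$ has weight $q$, and that the degree $n$ part of $\chi F$ has weight $q-8$. The induction hypothesis gives two estimates on $U_j$.

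- A term of degree $l\ge2$ in $\zeta$, in $Z'$ or in $v\circ\Theta$, carries derivatives that lower the order by at most $6(l-1)$. Its part of degree $n$ in $\sigma$ therefore has order $q+2jg$. In particular, so does $\langle\zeta^n\rangle$.
- The degree $n$ part of $D\zeta\,\chi F$ has order $q+2jg-8$.

Hence the degree $n$ parts of $\mathcal N(\zeta)$, $\zeta$ and $Z$ have weight $q$. By Lemma 2.2, the nonzero modes in the degree $n$ part of $\chi F$ have weight $q-8$. By condition 3, its mean vanishes in the interior case and has order $q+2g-1$ in the boundary case. This closes the induction.

Finally, take the mean in (4). The part of degree one vanishes because $\langle\sigma\rangle=0$. For $n\ge2$, the estimates above give on $U_j$
$$\mathcal M^n=\big(\text{degree }n\text{ part of }\langle D\zeta\,\chi F\rangle\big)+\big(\text{terms of order }q+2jg-1\big).\tag{7}$$
This proves (6). $\square$

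The next lemma shows that the drifts on $U_1,\dots,U_J$ can be adjusted independently.

**Lemma 3.3.** *Let $\sigma$ be as in Lemma 3.2, let $p'\ge p$, and let $\theta$ have a limit as $\Lambda\to\infty$. Let $B\subset U_0$ be open. Suppose that $\chi=0$ on $B-\theta$ and that $B+j\theta\subset U_j\cap\{\chi=1\}$ for $1\le j\le J$. Let $a_1,\dots,a_J$ be real functions supported in a fixed compact subset of $B$, with $a_j$ of order $2p'-14+2jg$.*

*After adding $2J$ phases, one can find a real profile $\sigma'$ of order $p'$ and zero mean, supported within $O(1/\Lambda)$ of $\bigcup_j\operatorname{spt}a_j$, such that on each $U_j$, $j\ge1$,*
$$\mathcal M(\sigma+\sigma')-\mathcal M(\sigma)=a_j(t,x-j\theta)\,\theta+\big(\text{terms of order }2p'-12+2jg\big).$$

*Proof.* We take $\sigma'$ to be a sum of waves $A\cos\varphi\;\theta$. Each has a real amplitude $A$ of order $p'$ and its own new phase $\varphi=\lambda k\theta\cdot x+\tau st$.

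Expand $\mathcal M(\sigma+\sigma')-\mathcal M(\sigma)$ by multilinearity. A term in which some new wave occurs exactly once vanishes, since its modes cannot add up to zero. A term of degree $n\ge3$ with at least two new arguments has
$$q\ge2p'-6+(n-2)(p-6)\ge2p'-4 .$$
By (6) it belongs to the stated error. It remains to compute $\mathcal M^2$ for each new wave separately.

For one wave, $\zeta^1=\sum_j\mathcal L_0^j(A\cos\varphi\;\theta)$ up to weight $p'+2$. In each application of $\mathcal L_0$, only the term of Lemma 2.2 shifted by $+\theta$ contributes. Thus, on $U_j$ and up to order $p'+jg+2$, we have $\zeta^1=\operatorname{Re}(A_je^{i\varphi})\theta$ with
$$|A_j(t,x+j\theta)|^2=\Lambda^{-2jg}z^j\,\pi_j(t,x)^2A(t,x)^2 .$$
Here
$$z=\Big(\frac{c_0|w(\theta)|k^{2-\gamma}}{s}\Big)^2,\qquad\pi_j(t,x)=\prod_{i=0}^{j-1}\mu(t,x+i\theta).$$
By condition 2, the degree one part of $\chi F$ equals $-\mathcal D\zeta^1$ up to order $p'+jg-6$. So (7) gives, up to the stated error,
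$$\mathcal M^2=-\langle D\zeta^1\,\mathcal D\zeta^1\rangle=-\tfrac12\Lambda^{14}ks\,|A_j|^2\,\theta\qquad\text{on }U_j.\tag{8}$$

For $l=1,\dots,J$ and each sign, choose a wave with $s=\pm k^{2-\gamma}/l$. Since $\gamma>2$, nonresonance with the earlier phases excludes only countably many values of $k$. The two waves with index $l$ have the same value $z_l=(c_0|w(\theta)|\,l)^2$ of $z$.

Because $w$ has no zeros on the unit sphere, the Vandermonde matrix $(z_l^j)$ has a bounded inverse. The functions $\pi_j$ have a positive lower bound on $B$. Hence the system
$$\sum_{l=1}^Jz_l^j\,y_l=-2\Lambda^{2jg-14}\,a_j/\pi_j^2,\qquad j=1,\dots,J,$$
has a solution $y_1,\dots,y_J$ of order $2p'$.

Let $\psi$ be a cutoff of order $0$ that equals $1$ on $\bigcup_j\operatorname{spt}a_j$ and is supported within $O(1/\Lambda)$ of this set. Give the two waves with index $l$ the amplitudes
$$A=(k|s|)^{-1/2}\big(\Lambda^{-p'}\psi\pm\tfrac14\Lambda^{p'}y_l\big),$$
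where the sign is that of $s$. The two values of $ksA^2$ add up to $y_l$. Summing (8) over all the waves proves the lemma. $\square$

### B. Moving the control

In the next two statements $X$ is a regular motion with control $u$, and $P$ is an arbitrary accuracy. We assume that
$$Q':=(Q-2Jg-3)/16\ge1 .$$

**Proposition 3.4.** *Let $\theta$ be fixed, and let $U_0$ be a closed ball of radius less than $1/2$ with $U_j:=U_0+j\theta\subset\operatorname{int}\Sigma$ for $0\le j\le J$. Let $f$ have order $Q$ and be supported in a fixed compact subset of the interior of $U_1\cup\dots\cup U_J$.*

*Then there is a motion with the same ends as $X$, regular at the scale $\Lambda^8$, whose control is*
$$u-f+f'+O(\Lambda^{-P}).$$
*Here $f'$ has order $Q'$ at the scale $\Lambda^8$ and is supported in $(U_0-\theta)\cup U_0\cup(U_0+(J+1)\theta)$.*

*Proof.* Choose a compact set $B_0\subset\operatorname{int}U_0$ such that $f$ is supported in $\bigcup_{j=1}^J(B_0+j\theta)$. Take $\chi=1$ near this union, and use the interior case of Section III-A.

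Let $e_2,\dots,e_d$ be an orthonormal basis of $\theta^\perp$. We use the directions
$$\theta_1=\theta,\qquad\theta_i=\frac{\theta+e_i/\Lambda}{|\theta+e_i/\Lambda|}\quad(i\ge2).$$
Taking coordinates in this basis lowers orders by at most $1$. By nonresonance, every nonzero mode has direction $\pm\theta+O(1/\Lambda)$. Lemma 2.2 then shows that each term constructed below is supported within $O(1/\Lambda)$ of $\bigcup_{j\in\mathbb Z}(B_0+j\theta)$. The support hypotheses of Lemma 3.3 therefore hold throughout.

Say that a field has *level $\ell$* if it has order $\ell+2jg$ on $U_j$ for $j\ge1$. For $\sigma=0$, the residual $f-\mathcal M(\sigma)$ has level $Q-2Jg$.

Suppose that the residual has level $\ell$. Discard a tail of level $\ell+1$ from its series, and write the rest as $\sum_ir_i\theta_i$, with $r_i$ of level $\ell-1$. Apply Lemma 3.3 once for each $i$, with
$$2p'-14=\ell-1,\qquad a_j(t,x)=(r_i|_{U_j})(t,x+j\theta_i).$$
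The new residual has level $\ell+1$.

After finitely many rounds the residual has any prescribed order. The profile $\sigma$ keeps the order it had after the first round, namely $p=(Q-2Jg+13)/2=8Q'+8$.

Let $\zeta$ be a long partial sum of the series of Lemma 3.2, and consider (5). The field $F$ has zero mean, and its terms are supported near the sets $B_0+j\theta$ with $-1\le j\le J+1$. The factor $1-\chi$ removes those with $1\le j\le J$. The field $G-f$ is negligible outside $U_0$. This gives the support of $f'$.

Finally, $\zeta$ has order $p$, while $F$ and $G$ have order $p-8$. At the scale $\Lambda^8$, the fields $f'$, $v'-v$ and $\mu'-\mu$ thus have order $(p-8)/8=Q'$. In particular, the new motion is regular. $\square$

It remains to treat the compact set $\Gamma=\Sigma\setminus\mathcal O$, near which the density may vanish.

**Proposition 3.5.** *Suppose that $u$ has order $Q$, and take $J=1$. There is a motion with the same ends as $X$, regular at the scale $\Lambda^8$, whose control is $f'+O(\Lambda^{-P})$. Here $f'$ has order $Q'$ at the scale $\Lambda^8$ and vanishes on a neighborhood of $\Gamma$ that depends only on $\Sigma$ and $\omega$.*

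*Proof.* Let $x\in\Gamma$. Since $\overline B_2\subset\operatorname{int}\Sigma$, the points $x-\theta$ and $x-2\theta$ lie in $\operatorname{int}\Sigma$ for all $\theta$ near $x/|x|$ (for all $\theta$ if $x=0$). By Lemma 2.4, we can choose $\theta$ so that they also lie in $\mathcal O$. Hence there are a ball $B^x$ about $x$ and a basis of unit vectors such that
$$\overline{B^x}-\theta,\ \ \overline{B^x}-2\theta\ \subset\ \mathcal O\cap\operatorname{int}\Sigma$$
for each $\theta$ in the basis. Cover $\Gamma$ by finitely many such balls.

Let $U_0\subset\mathcal O\cap\operatorname{int}\Sigma$ be a compact neighborhood of all these translates. Let $U_1$ be a compact neighborhood of $\Gamma$ disjoint from $U_0$. Choose a smaller compact neighborhood $\Gamma'\subset\operatorname{int}U_1$ of $\Gamma$ that is covered by the balls, and take $\chi=1$ near $\Gamma'$. We use the boundary case of Section III-A with $f=\chi u$.

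Suppose that $f-\mathcal M(\sigma)$ has level $\ell$ on an open neighborhood of $\Gamma'$ where $\chi=1$. Take a partition of unity subordinate to the balls, compactly supported in this neighborhood, with sum $1$ near $\Gamma'$. Use it to split a long partial sum of the residual. Expand each piece in the basis of its ball, and apply Lemma 3.3 to each component, with $2p'-14=\ell-1$. The support hypotheses hold by the choice of $U_0$. The new residual has level $\ell+1$ on a smaller neighborhood of $\Gamma'$.

Start from $\sigma=0$ and $\ell=Q-2g$, and perform sufficiently many rounds. By (5), the new control
$$u'=(1-\chi)(u-F)-(D\Theta)^{-1}(G-f)$$
is $O(\Lambda^{-P})$ on $\Gamma'$. As in the previous proof, it has order $Q'$ at the scale $\Lambda^8$, and the new motion is regular. To obtain $f'$, multiply $u'$ by a fixed smooth function that vanishes near $\Gamma$ and equals $1$ outside $\Gamma'$. $\square$

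**Proposition 3.6.** *There exist $T_0>0$ and integers $Q,\beta\ge1$ such that the following holds for every $P$ and all large $\Lambda$. Let $t',t''\in[0,T_0]$ satisfy $|t'-t''|\ge\Lambda^{-1/2}$, and let $h(x)$ have order $Q$. Then there is an admissible control between $t'$ and $t''$, of order $2$ at the scale $\Lambda^\beta$, for which the solution of (2) with $Y_{t'}=\Phi_{t'}+h$ satisfies*
$$\sup_\Sigma|Y_{t''}-\Phi_{t''}|\le C\Lambda^{-P}.$$
*For fixed $V$, $\varrho_0$ and $\omega$, the constants and the threshold for $\Lambda$ depend only on $P$ and on the constants $C_\alpha$ of $h$.*

*Proof.* *Step 1: a control acting everywhere.* Let $Y^0$ be the uncontrolled solution on $[0,T_0]$ with $Y^0_{t'}=\Phi_{t'}+h$. Lemma 2.1, with $L=\Lambda$, bounds its space derivatives, and equations (1) and (2) then bound the mixed ones. Thus $Y^0-\Phi$ has order $0$. It is uniformly $O(\Lambda^{-Q})$ by (3). Interpolation between the supremum norm and high derivatives shows that it has order $Q-1$.

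Put $X=\Phi+\vartheta(t)(Y^0-\Phi)$, where $\vartheta$ has order $0$. We take $\vartheta=1$ on the third of the interval next to $t'$, and $\vartheta=0$ on the third next to $t''$. Then $X$ is a regular motion from $\Phi_{t'}+h$ to $\Phi_{t''}$. Its control vanishes on these two thirds, has order $0$, and is uniformly $O(\Lambda^{2-Q})$. By interpolation again, it has order $Q-3$.

*Step 2: moving the control.* We set aside all errors $O(\Lambda^{-P})$. After Proposition 3.5, the control is supported in a fixed closed subset of $\mathbb R^d\setminus\Gamma=\mathcal O$. Its part outside a large ball already lies in $\mathcal O_0$. The rest is supported in a compact subset of some $\mathcal O_n$.

Suppose that $n\ge1$. By Definition 2.3, this compact set is covered by $\mathcal O_{n-1}$ and by the interiors of finitely many balls $U_0+j\theta$, $1\le j\le J$, as in Proposition 3.4. We can choose them so that $U_0-\theta$, $U_0$ and $U_0+(J+1)\theta$ lie in $\mathcal O_{n-1}$. Split the control by a partition of unity, and apply Proposition 3.4 successively to the pieces in these balls. The result is supported in a compact subset of $\mathcal O_{n-1}$. We continue in this way down to $\mathcal O_0$.

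The list of these operations is finite and depends only on $\Sigma$ and $\omega$. Each one raises the scale to the eighth power. It replaces a lower bound $Q_*$ for the orders of all pieces by $(Q_*-2Jg-3)/16$. The final scale is therefore $\Lambda^\beta$, and the final order is at least $2$ if $Q$ is large. Neither $\beta$ nor this choice of $Q$ depends on $P$.

*Step 3.* The final control is $u+u^{\rm ext}+O(\Lambda^{-P})$, where $u$ is supported in a compact subset of $\omega$ and $u^{\rm ext}$ vanishes on a fixed neighborhood of $\Sigma$. For small $T_0$ and large $\Lambda$, the agents of the final motion stay in that neighborhood, so they do not feel $u^{\rm ext}$. Since $\|u_t\|_{C^1}\le C\Lambda^{-\beta}\le1$, estimate (3) completes the proof. $\square$

### C. Proofs of the theorems

*Proof of Theorem 1.2.* Put $P=2\beta Q+1$ and $N=2P$. Define
$$t_n=(1-2^{-n})\,T/2,\qquad\Lambda_{n+1}=\Lambda_n^{2\beta},\qquad\delta=\Lambda_0^{-Q},$$
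where $\Lambda_0$ is large. In particular, $t_{n+1}-t_n\ge\Lambda_n^{-1/2}$ for all $n$. We construct the control on $[0,t_n]$ inductively, so that
$$\sup_\Sigma|Y_{t_n}-\Phi_{t_n}|\le\Lambda_n^{-Q},\qquad\|u_t\|_{C^j}\le\Lambda_n^{(j-1)/2}\quad(1\le j\le N,\ t<t_n).\tag{9}$$
For $n=0$ this holds by the choice of $\delta$.

Assume (9). Lemma 2.1 gives $\|Y_{t_n}-\Phi_{t_n}\|_{C^N}\le C\Lambda_n^{N/2}$. Since $\Sigma$ is a convex body, there is one linear extension operator from $\Sigma$ to $\mathbb R^d$ that is bounded on both $L^\infty$ and $W^{N,\infty}$ [22, Ch. VI, Thm. 5]. Extend the restriction of $Y_{t_n}-\Phi_{t_n}$ to $\Sigma$. Mollify the extension at length $1/\Lambda_n$, with a kernel whose moments of orders $1,\dots,N-1$ vanish.

The result $h$ has order $Q$ at the scale $\Lambda_n$, with constants independent of $n$. On $\Sigma$ it differs from $Y_{t_n}-\Phi_{t_n}$ by at most $C\Lambda_n^{-N/2}=C\Lambda_n^{-P}$.

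On $[t_n,t_{n+1}]$, use the control that Proposition 3.6 provides for $h$. If $\Lambda_0$ is large, then
$$\|u_t\|_{C^j}\le C\Lambda_n^{\beta(j-2)}\le\Lambda_{n+1}^{(j-1)/2}\qquad(1\le j\le N).$$
By (3), the error at time $t_{n+1}$ is at most $C\Lambda_n^{-P}\le\Lambda_{n+1}^{-Q}$. This proves (9) for $n+1$.

Letting $n\to\infty$, we obtain an admissible control on $[0,T/2]$ with $\|u_t\|_{C^1}\le1$ and $Y_{T/2}=\Phi_{T/2}$ on $\Sigma$. Proposition 3.6 holds in both directions of time. The same argument therefore steers $\Phi_T+h_1$ backward from time $T$ to $\Phi_{T/2}$ on $\Sigma$. Concatenating the two controls proves the theorem. $\square$

*Proof of Theorem 1.3.* By Brenier's theorem [23, Thm. 2.12], each $\varrho\in S^\Pi_\varepsilon(\varrho_0)$ equals $(\mathrm{id}+s\eta)_\sharp\varrho_0$, with $s\le\varepsilon$ and $\eta=\nabla\phi-\mathrm{id}$. We may take $\phi$ convex on $\mathbb R^d$, with gradient in $\Omega$.

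Multiply $\eta$ by a fixed cutoff equal to $1$ on $\Sigma$. Since $D^2\phi$ is a nonnegative matrix-valued measure and $\nabla\phi$ is bounded, $\eta$ is now bounded in $L^\infty\cap BV$, uniformly in $\varrho$. Its mollification $\eta_r$ at length $r\le1$ satisfies
$$\|\eta_r\|_{C^N}\le Cr^{-N},\qquad\int|\eta-\eta_r|^2\,d\varrho_0\le C\|\eta-\eta_r\|_{L^1}\le Cr .$$
Apply Theorem 1.2 at time $\min\{T,T_0\}$ with $h_0=s\eta_r$ and $h_1=0$. This is allowed for $r=C'\varepsilon^{1/N}$, with $C'$ large. Switch the control off afterwards. It steers $(\mathrm{id}+h_0)_\sharp\varrho_0$ exactly to $\bar\mu_T$. By Lipschitz dependence on the initial measure, the same control steers $\varrho$ to within $C\varepsilon r^{1/2}\le C\varepsilon^{1+1/(2N)}$ of $\bar\mu_T$. $\square$

Our last example marks the limits of these results. It places no bound on the controls.

**Example 3.7 (a power gain is the most one can expect).** Let $V$ be as in $(H_1)$, except that $w$ may vanish, and let $|V|\le M$ with $M>0$. Let $\varrho_0$ have a smooth compactly supported density that is positive at $x_0$. Suppose that, for an integer $J\ge1$,
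$$a:=\operatorname{dist}(x_0,\omega)>2(J+1)MT+JR .$$
*Then geodesic perturbations are not $\kappa$-stabilized at time $T$ for any $\kappa>1/(J+1)$. If $w\equiv0$, so that the kernel is smooth, then $a>2MT$ suffices to exclude every $\kappa>0$.*

To prove this, move the origin to $x_0$. Let $\mu_t$ be any admissible trajectory for which $e=\mathcal W_2(\mu_T,\bar\mu_T)$ is small. Put $a_j=a-2(j+1)MT-jR$. We claim that for $0\le j\le J$ there are densities $\varrho^j_t$, bounded in $W^{j,\infty}$ independently of the trajectory, such that
$$\Big|\int\psi\,d(\mu_t-\varrho_t^j)\Big|\le Ce\operatorname{Lip}(\psi)\qquad\text{whenever }\operatorname{spt}\psi\subset\overline B_{a_j}.\tag{10}$$

Let $v_t=V_t(\cdot,\mu_t)$, and obtain $\varrho^0$ by transporting $\bar\mu_T$ backward with $v$. Trajectories through $\overline B_{a_0}$ do not meet $\omega$, so the flows of $v$ and $v+u$ agree along them. This gives (10) for $j=0$. If $w\equiv0$, then $\varrho^0$ is already bounded in every $W^{j,\infty}$.

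Given $\varrho^j$, put $v^j=b+K_0*\mu+\nabla W*\varrho^j$. This field is bounded in $W^{j+2,\infty}$, and (10) gives $|v-v^j|\le Ce\le M$ on $\overline B_{a_j-R}$. Obtain $\varrho^{j+1}$ by transporting $\bar\mu_T$ backward with $v^j$. It is bounded in $W^{j+1,\infty}$. A trajectory of $v$ or $v^j$ through $\overline B_{a_{j+1}}$ stays in $\overline B_{a_j-R}$. By Grönwall's lemma, it stays within $Ce$ of the trajectory of the other field with the same final point. Comparison with $\varrho^0$ proves (10) for $j+1$.

Now consider the map $\mathrm{id}+\eta=\nabla(|x|^2/4+c|x_1|)$. For small $c>0$ it is an optimal map from $\varrho_0$ to an absolutely continuous measure on $\Omega$. Hence $\varrho_\varepsilon=(\mathrm{id}+\varepsilon\eta)_\sharp\varrho_0$ belongs to $S^\Pi_\varepsilon(\varrho_0)$.

For large $L\le1/\varepsilon$, take
$$\psi(x)=L^{-1}\psi_1(Lx_1)\,\psi_2(x_2,\dots,x_d).$$
Here $\psi_1$ and $\psi_2$ are smooth, have small supports, and equal $1$ at the origin. We require that $\psi_2\ge0$ and that the moments of $\psi_1$ of orders $0,\dots,J-1$ vanish. Then $\operatorname{Lip}(\psi)\le C$, and the integrals of $\psi$ against $\varrho_0$ and $\varrho^J_0$ are $O(L^{-J-2})$.

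Taylor's formula and the jump of $\eta$ across $x_1=0$ give
$$\int\psi\,d(\varrho_\varepsilon-\varrho_0)=\varepsilon\int\nabla\psi\cdot\eta\,d\varrho_0+O(\varepsilon^2)=-c_1\frac{\varepsilon}{L}+O\Big(\frac{\varepsilon}{L^2}+\varepsilon^2\Big),$$
with $c_1>0$. If $\mu_0=\varrho_\varepsilon$, then (10) yields
$$c_1\varepsilon/L\le C\big(e+L^{-J-2}+\varepsilon L^{-2}+\varepsilon^2\big).$$
Choose $L=C'\varepsilon^{-1/(J+1)}$ with $C'$ large. For small $\varepsilon$ we obtain $e\ge c_2\,\varepsilon^{1+1/(J+1)}$, with $c_2>0$ independent of the control. When $w\equiv0$, we use $\varrho^0$ in place of $\varrho^J$, and $J$ is arbitrary. This proves both assertions.

## References

[1] E. Cristiani, B. Piccoli, and A. Tosin, *Multiscale Modeling of Pedestrian Dynamics*. Springer, 2014.

[2] B. Piccoli and F. Rossi, "Transport equation with nonlocal velocity in Wasserstein spaces: convergence of numerical schemes," *Acta Appl. Math.*, vol. 124, 2013.

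[3] N. Pogodaev and F. Rossi, "Trajectory stabilization of nonlocal continuity equations by localized controls," arXiv:2403.02837, 2024.

[4] N. Pogodaev and F. Rossi, "Stabilization via localized controls in nonlocal models of crowd dynamics," arXiv:2403.03580, 2024.

[5] M. Duprez, M. Morancey, and F. Rossi, "Approximate and exact controllability of the continuity equation with a localized vector field," *SIAM J. Control Optim.*, vol. 57, 2019.

[6] M. Duprez, M. Morancey, and F. Rossi, "Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field," *J. Differential Equations*, vol. 269, 2020.

[7] C. Kitsos and I. R. Manchester, "Localized stabilization of transport PDEs by interior flux feedback," arXiv:2608.06249, 2026.

[8] L. Mertz, V. Nersesyan, and M. Rissel, "Controllability and exponential mixing in singular interacting particle systems," arXiv:2607.08435, 2026.

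[9] M. Fornasier, B. Piccoli, and F. Rossi, "Mean-field sparse optimal control," *Phil. Trans. R. Soc. A*, vol. 372, 2014.

[10] M. di Bernardo, "Multi-scale control of large agent populations: from density dynamics to individual actuation," arXiv:2603.15160, 2026.

[11] E. Goncharova, N. Pogodaev, and M. Staritsyn, "Local projected controllability of nonlocal continuity equations," arXiv:2610.22550, 2026.

[12] O. Glass and T. Horsin, "Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches," *J. Math. Pures Appl.*, vol. 93, 2010.

[13] D. G. Andrews and M. E. McIntyre, "An exact theory of nonlinear waves on a Lagrangian-mean flow," *J. Fluid Mech.*, vol. 89, 1978.

[14] W. Liu, "An approximation algorithm for nonholonomic systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[15] A. Agrachev and A. Sarychev, "Navier–Stokes equations: controllability by means of low modes forcing," *J. Math. Fluid Mech.*, vol. 7, 2005.

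[16] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[17] C. De Lellis and L. Székelyhidi, Jr., "Dissipative continuous Euler flows," *Invent. Math.*, vol. 193, 2013.

[18] A. Källén, "Isometric embedding of a smooth compact manifold with a metric of low regularity," *Ark. Mat.*, vol. 16, 1978.

[19] J.-M. Coron and P. Lissy, "Local null controllability of the three-dimensional Navier–Stokes system with a distributed control having two vanishing components," *Invent. Math.*, vol. 198, 2014.

[20] G. Lebeau and L. Robbiano, "Contrôle exact de l'équation de la chaleur," *Comm. Partial Differential Equations*, vol. 20, 1995.

[21] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

[22] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[23] C. Villani, *Topics in Optimal Transportation*. American Mathematical Society, 2003.
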